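# Entropy-Maximal Probabilistic Explanations Have Polynomial-Size Descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing, among the probability distributions that explain an observation, one of greatest entropy. We work with abduction in the fuzzy probabilistic logic $\mathsf{FP}$, where explanations assign probabilities that are multiples of $1/N$, and we write $N$ in binary. The best explanations may then have exponentially large support. We prove that whenever an explaining distribution exists, some *exactly* entropy-maximal one is computed by a Boolean circuit of polynomial size. The proof is unconditional. Its main ingredient is a lower bound for two or more simultaneous linear forms in logarithms of integers. The exponent of this bound is polynomial in the number of logarithms when the number of independent forms is a fixed fraction of it. We also determine, up to randomisation, the complexity of reasoning with entropy-maximal explanations. Recognition is $\mathsf{coNP}^{\mathsf{PP}}$-hard and has a randomised reduction to a problem in that class. Relevance and necessity are $\mathsf{P}^{\mathsf{NP}^{\mathsf{PP}}}$-hard and belong to $\mathsf{BPP}^{\mathsf{NP}^{\mathsf{PP}}}$.

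## 1 Introduction

Abduction looks for assumptions under which a theory accounts for an observation. When the observation concerns the frequency of an event, the most informative assumption is an entire probability distribution. Usually many distributions qualify. The standard way to choose between them is the principle of maximum entropy (Jaynes 1957; Paris 1994).

**Probabilistic Abduction.** Flaminio, Inoue, and Kozhemiachenko (2026) formalise such explanations in the logic $\mathsf{FP}$, which goes back to Hájek, Godo, and Esteva (1995). Their *full solutions* are distributions of a prescribed precision $1/N$ that satisfy the theory and the observation. They propose to rank full solutions by entropy, and they point out an obstacle: the best ones can be exponentially long. They therefore compare only *concise* solutions, whose support has linear size, and they place the recognition of the best concise solutions at $\mathsf{coNP}$. This restriction can change the explanation considerably.

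**Example 1.** A region has $n$ weather stations. On half of all days, at least one station reports rain, and we know nothing else. Every concise explanation says that one and the same set of stations reports rain on *all* rainy days. The maximum entropy principle is meant to prevent commitments of this kind.

We ask whether the obstacle can be removed without restricting the solutions.

**Succinct Representations.** For real-valued distributions with prescribed marginals, the entropy maximiser can be approximated by an exponential family with short parameters (Singh and Vishnoi 2014; Straszak and Vishnoi 2019). Such an approximation need not have the required precision or satisfy the theory exactly. Integer programs with few constraints have sparse solutions (Eisenbrand and Shmonin 2006), and sparse optimal solutions for linear objectives (Aliev et al. 2018). Entropy, however, rewards large support. Frank and Tardos (1987) replace an objective by an equivalent integer one. Its bit length is polynomial in the dimension, which is exponential in our setting.

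**Linear Forms in Logarithms.** The difference of two entropies is a linear form in logarithms of integers. Even for explicitly given forms, the known polynomial-time algorithms for the sign rely on the Lang–Waldschmidt conjecture or on a refined $abc$ conjecture (Etessami, Stewart, and Yannakakis 2014). So, for all we know, an exact optimum could depend on exponentially remote digits. Stronger bounds are known for several forms taken together. For $n$ logarithms, those of Loxton (1986) and Gaudron (2014) have the factors $(16n)^{200n}$ and $(4n)^{91n^2}$ in the exponent. We need a polynomial there, and we are not aware of an earlier bound of that kind.

**Contributions.** Throughout, $N$ is written in binary. We have three results.

1. Every abduction problem with a full solution has an exactly entropy-maximal one that is computed by a circuit of polynomial size (Theorem 1).
2. Among $t\ge2$ rationally independent integer linear forms in the logarithms of $n$ positive integers, with all data bounded by $2^h$, one exceeds $2^{-(2nh)^{24n/t}}$ in absolute value (Theorem 3). This makes the first result unconditional.
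3. We give bounds that match up to randomisation for recognition, relevance, and necessity with respect to entropy-maximal solutions (Theorems 4 and 5).

The longer proofs are in the appendix.

## 2 Probabilistic Abduction in FP

We recall the framework of Flaminio et al. (2026). An *event* is a classical propositional formula. A *world* over a finite set of variables $\mathbf V$ is a set $w\subseteq\mathbf V$.

**Definition 1 (The logic FP).** Formulas are built from atoms $\mathsf{Pr}(\phi)$ and $\mathsf{Pr}(\phi)\diamond c$ using $\neg,\triangle,\odot,\oplus,\to$. Here $\phi$ is an event, $c\in[0,1]$ is rational, and $\diamond\in\{\le,<,>,\ge\}$.

Under a distribution on worlds, the value of $\mathsf{Pr}(\phi)$ is the probability of $\phi$. The value of $\mathsf{Pr}(\phi)\diamond c$ is $1$ if the comparison holds and $0$ otherwise. The connectives are interpreted by
$$\neg x=1-x,\quad x\odot y=\max(0,x+y-1),\quad x\oplus y=\min(1,x+y),\quad x\to y=\neg x\oplus y,$$
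and $\triangle x$ is $1$ if $x=1$ and $0$ otherwise. A distribution *satisfies* a formula if it gives it value $1$. We abbreviate $(\mathsf{Pr}(\phi){\ge}c)\odot(\mathsf{Pr}(\phi){\le}c)$ to $\mathsf{Pr}(\phi){\approx}c$.

**Definition 2 (Abduction problems and full solutions).** An *abduction problem* $\mathbb P=\langle\Gamma,\delta,\mathsf H,\mathcal V\rangle$ consists of a finite theory $\Gamma$, an observation $\delta$, a set of hypotheses $\mathsf H$, and values $\mathcal V=\{0,\frac1N,\ldots,1\}$. Let $\mathbf V$ be its set of variables. A *full solution* is a map $f:2^{\mathbf V}\to\mathbb N$ such that $\sum_wf(w)=N$ and the distribution $f/N$ satisfies $\Gamma\cup\{\delta\}$.

Flaminio et al. write such an $f$ as a conjunction that lists the probabilities of worlds. We call this its *explicit* form. Full solutions do not depend on $\mathsf H$, so we take $\mathsf H=\varnothing$ in our constructions. A solution is *concise* if its support has at most one more world than $\mathbb P$ has events.

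**Convention 1.** The set $\mathcal V$ is given by $N$ in binary, and $|\mathbb P|$ is the resulting length of $\mathbb P$. (If $\mathcal V$ is listed in full, every full solution has a short explicit form and the obstacle does not arise.) A circuit *computes* $f$ if it maps each world $w$ to the binary expansion of $f(w)$. We read $0\log0$ as $0$.

**Definition 3.** The *entropy* of $f$ is $\mathbb H(f)=-\sum_w\frac{f(w)}N\log_2\frac{f(w)}N$. A full solution is *entropy-maximal* if no full solution, of any length, has greater entropy.

Maximising $\mathbb H(f)$ is the same as minimising $\sum_wf(w)\ln f(w)$.

**Example 2.** We formalise Example 1 with $\Gamma=\varnothing$, $\delta=\mathsf{Pr}(p_1\vee\dots\vee p_n){\approx}\frac12$, and $N=2^n$. Concise solutions have two worlds and entropy $1$. The entropy-maximal solutions have $f(\varnothing)=2^{n-1}$ and $f(w)=1$ on $2^{n-1}$ non-empty worlds. Their entropy is $\frac{n+1}2$.

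There are $\binom{2^n-1}{2^{n-1}}$ such solutions, so most of them have no small circuit. One of them does: put $f(w)=1$ exactly when $|w|$ is odd.

## 3 Succinctness of Entropy-Maximal Solutions

Our main result says that the situation of Example 2 is general.

**Theorem 1.** *There is a polynomial $p$ such that every abduction problem $\mathbb P$ with a full solution has an entropy-maximal full solution computed by a circuit of size at most $p(|\mathbb P|)$.*

*Moreover, let $f^*$ be any entropy-maximal full solution, and let $\Phi$ be a finite set of events over $\mathbf V$ of total length $|\Phi|$. Then some entropy-maximal full solution with a circuit of size at most $p(|\mathbb P|+|\Phi|)$ gives the events in $\Phi$ the same probabilities as $f^*$.*

Thus inference from entropy-maximal solutions has a small model property. If a formula fails in some entropy-maximal solution, it fails in one with a small circuit.

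### 3.1 Item Systems

We first restate the task as the selection of a cheapest subset. For a map $a$ and a set or tuple $U$, we write $a(U)$ for the sum of $a(x)$ over the members of $U$.

**Definition 4.** An *item system* of width $\ell$ and size $s$ consists of a set $X\subseteq\{0,1\}^s$, a map $a:X\to\{0,1\}^s$, and a cost
$$c(x)=\sum_{i=1}^{\ell}\beta_i(x)\ln\alpha_i(x).$$
Here $\alpha_i(x)$ and $\beta_i(x)$ are integers with $1\le\alpha_i(x)\le2^s$ and $|\beta_i(x)|\le2^s$. A circuit of size at most $s$ computes $a$ and all $\alpha_i,\beta_i$ on $X$.

We write $c(x)=\sum_pv_p(x)\ln p$, where $p$ ranges over primes, and we put $\operatorname{supp}(x)=\{p\mid v_p(x)\ne0\}$. Note that $|\operatorname{supp}(x)|\le\ell s$.

**Theorem 2.** *For every fixed $\ell$, there is a polynomial $p_\ell$ with the following property. Consider an item system of width $\ell$ and size $s$, and a vector $b$ such that $a(S)=b$ for some $S\subseteq X$. Then some $S$ that minimises $c(S)$ subject to $a(S)=b$ has its characteristic function on $X$ computed by a circuit of size at most $p_\ell(s)$.*

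*Proof of Theorem 1.* Let $\phi_1,\ldots,\phi_m$ be the events of $\mathbb P$ and $\Phi$. The items are the pairs $(w,j)$ with $1\le j\le N$. The vector $a(w,j)$ consists of a $1$ followed by the truth values of the $\phi_i$ in $w$. Put
$$c(w,j)=j\ln j-(j-1)\ln(j-1).$$
After padding, this is an item system of width $2$ and polynomial size. Let $b=a(\{(w,j)\mid j\le f^*(w)\})$, and take $S$ from Theorem 2.

The cost is strictly increasing in $j$. Hence $S=\{(w,j)\mid j\le f(w)\}$ for some $f$, and $c(S)=\sum_wf(w)\ln f(w)$. Since $a(S)=b$, the map $f$ sums to $N$ and gives each $\phi_i$ the same probability as $f^*$. So $f$ is a full solution, and $\mathbb H(f)\ge\mathbb H(f^*)$. Binary search on $j$ computes $f(w)$ from the circuit for $S$. ∎

The same proof covers two other preference relations. The cost $\ln j$ maximises Boltzmann's multiplicity $N!/\prod_wf(w)!$. The cost $c(w,j)-\ln\pi(w)$ maximises entropy relative to a prior with positive integer weights $\pi(w)$, provided that a circuit for $\pi$ is part of the input.

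### 3.2 Near Ties

A small circuit can compute only polynomially many digits of a cost. We therefore have to control sets of items whose costs are different but extremely close. We cannot exclude a single near tie. We can exclude many independent ones.

**Theorem 3.** *Let $2\le t\le n$ and $h\ge1$ be integers. Let $\alpha_1,\ldots,\alpha_n$ be integers in $[1,2^h]$, and let*
$$\Lambda_j=\sum_{i=1}^n\beta_{ji}\ln\alpha_i\qquad(1\le j\le t)$$
*have integer coefficients with $|\beta_{ji}|\le2^h$. If the numbers $\Lambda_1,\ldots,\Lambda_t$ are linearly independent over $\mathbb Q$, then*
$$\max_j|\Lambda_j|>2^{-(2nh)^{24n/t}}.$$

For bounded $n/t$, the exponent is polynomial in $n$ and $h$. The bounds of Loxton and Gaudron cover algebraic numbers and are sharper in the other parameters; our gain is in the dependence on $n$. The proof uses Schneider's method with Laurent's interpolation determinants, as presented by Waldschmidt (2000).

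Theorem 3 shows that near ties are very unlikely unless the costs are built from few primes.

**Proposition 1.** *Consider an item system of width $\ell$ and size $s$. Let $k\ge16$ and $T=(4\ell ks)^{96\ell}$. Let $P$ be a distribution on $X$ such that $P(\operatorname{supp}(x)\subseteq\Pi)\le\frac12$ for every set $\Pi$ of at most $2\ell ks$ primes. If $U$ consists of $k$ independent draws from $P$, then $c(U)$ falls in any given interval of length $2^{-T}$ with probability at most $2^{1-k/8}$.*

### 3.3 Exchanges

The next statement produces exchanges between two distributions that simple tests cannot tell apart. We write $\mathsf e(y)=\exp(2\pi iy)$.

**Proposition 2.** *Let $X$ be a finite set, $G$ a finite abelian group, $a:X\to G$, and $z:X\to\mathbb Z$. Let $q>4k\max|z|$ be odd, put $\nu=2+2\ln q$, and assume $2^k\ge100\nu|G|$. Let $P$ and $Q$ be distributions on $X$ with point masses at most $1/(320k^2)$. Suppose that*
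$$|\mathbb E_P\gamma-\mathbb E_Q\gamma|\le\frac1{100k\nu}$$
*for all functions $\gamma(x)=\chi(a(x))\,\mathsf e(jz(x)/q)$, where $\chi$ is a character of $G$ and $j\in\mathbb Z$. Draw $U\sim P^k$ and $V\sim Q^k$ independently. Then, with probability at least $1/(8|G|)$, neither tuple has a repeated entry, $a(U)=a(V)$, and $z(U)\ge z(V)$.*

Observe that $k$ needs to grow only with the logarithm of the bit length of $z$. We can thus choose the precision $T$ of Proposition 1 after $k$ without circularity.

To prove Theorem 2, we fix an optimal $S$ and consider well-spread distributions $P$ on $S$ and $Q$ on its complement. If no small circuit distinguishes them, Proposition 2 gives many exchanges that do not increase the rounded cost. By optimality, these are near ties. By Proposition 1, most costs under $P$ are then built from few primes, and for those items we can balance the exponent of each prime exactly. Finally, a minimax argument combines the distinguishing circuits into one circuit for $S$. This last step is familiar from Goldmann, Håstad, and Razborov (1992) and Impagliazzo (1995).

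## 4 Complexity of Entropy-Maximal Abduction

By Theorem 1, an algorithm may guess a circuit in place of a solution. A $\mathsf{PP}$ oracle evaluates exponentially long sums of integers produced by a circuit. Hence, one can check in $\mathsf P^{\mathsf{PP}}$ whether a circuit computes a full solution. It remains to compare entropies.

### 4.1 Comparison of Entropies

Let a circuit $C$ map each input $u$ to integers $\alpha(u)\ge1$ and $\beta(u)$, and put $\Lambda_C=\sum_u\beta(u)\ln\alpha(u)$. For solutions $f$ and $g$ given by circuits, $(\mathbb H(g)-\mathbb H(f))N\ln2$ has this form.

**Proposition 3.** *There are a polynomial $t$ and a deterministic polynomial-time algorithm with a $\mathsf{PP}$ oracle that have the following property. For every $s$ and for at least $9/10$ of the $t(s)$-bit primes $m$, the algorithm on input $(C,m)$ correctly decides whether $\Lambda_C>0$ for all $C$ of description length at most $s$.*

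We recover the sign through a beta integral and a randomised search for the right scale. This method is due to Meiburg (2026), who used it to improve the bound of Allender et al. (2009) for the signs of integers given by arithmetic circuits. Our numbers $\exp\Lambda_C$ have exponentially many factors and are not given in that form, so we include a full proof.

### 4.2 Solution Recognition

**Theorem 4.** *Deciding whether $f$ is an entropy-maximal full solution to $\mathbb P$ is $\mathsf{coNP}^{\mathsf{PP}}$-hard, even if $f$ is given explicitly and has three worlds in its support. Whether $f$ is given explicitly or by a circuit, the problem has a bounded-error randomised polynomial-time many-one reduction to a problem in $\mathsf{coNP}^{\mathsf{PP}}$.*

Thus, admitting long *competitors* raises the complexity even for very short candidates. The reason is that high entropy requires many distinct worlds, and this expresses counting. Calders (2007) found a similar effect for databases with a bounded number of duplicate transactions.

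### 4.3 Relevance and Necessity

Flaminio et al. raise the question of relevance and necessity with respect to full solutions. We consider it for entropy-maximal ones.

**Definition 5.** A formula over $\mathbf V$ is *relevant* to $\mathbb P$ if some entropy-maximal full solution satisfies it. It is *necessary* if all of them do.

**Theorem 5.**

1. *A circuit for an entropy-maximal full solution, if there is one, can be found in bounded-error randomised polynomial time with an $\mathsf{NP}^{\mathsf{PP}}$ oracle.*
2. *Relevance and necessity are in $\mathsf{BPP}^{\mathsf{NP}^{\mathsf{PP}}}$. Both are $\mathsf P^{\mathsf{NP}^{\mathsf{PP}}}$-hard, even for literals $\mathsf{Pr}(p){\ge}1$.*

## 5 Conclusion and Future Work

We showed that the maximum entropy principle can be applied to $\mathsf{FP}$-abduction without bounding the length of solutions. Some exact optimum always has a short description. This locates the main reasoning tasks, up to randomisation, in the polynomial hierarchy over $\mathsf{PP}$.

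Several questions are left open. The polynomial in Theorem 1 has a very large degree, and our proof does not yield a practical algorithm. The degree in Theorem 2 grows with the width $\ell$, and we do not know whether this is necessary. Finally, the upper bound in Theorem 4 uses randomness only to choose the prime in Proposition 3. A deterministic choice would make recognition $\mathsf{coNP}^{\mathsf{PP}}$-complete in the usual sense.

## References

Aliev, I.; De Loera, J.; Eisenbrand, F.; Oertel, T.; and Weismantel, R. 2018. The support of integer optimal solutions. *SIAM J. Optim.* 28.

Allender, E.; Bürgisser, P.; Kjeldgaard-Pedersen, J.; and Miltersen, P. B. 2009. On the complexity of numerical analysis. *SIAM J. Comput.* 38.

Bellare, M.; Goldreich, O.; and Petrank, E. 2000. Uniform generation of NP-witnesses using an NP-oracle. *Inf. Comput.* 163.

Calders, T. 2007. The complexity of satisfying constraints on databases of transactions. *Acta Inform.* 44.

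Eisenbrand, F., and Shmonin, G. 2006. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34.

Etessami, K.; Stewart, A.; and Yannakakis, M. 2014. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Trans. Comput. Theory* 6. arXiv:1304.5429.

Flaminio, T.; Inoue, K.; and Kozhemiachenko, D. 2026. Probabilistic abduction in a fuzzy logic framework. arXiv:2604.22064.

Frank, A., and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7.

Gaudron, É. 2014. Minorations simultanées de formes linéaires de logarithmes de nombres algébriques. *Bull. Soc. Math. France* 142. arXiv:1004.3652.

Goldmann, M.; Håstad, J.; and Razborov, A. 1992. Majority gates vs. general weighted threshold gates. *Comput. Complexity* 2.

Hájek, P.; Godo, L.; and Esteva, F. 1995. Fuzzy logic and probability. In *UAI*.

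Impagliazzo, R. 1995. Hard-core distributions for somewhat hard problems. In *FOCS*.

Jaynes, E. T. 1957. Information theory and statistical mechanics. *Phys. Rev.* 106.

Krentel, M. W. 1988. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36.

Littman, M. L.; Goldsmith, J.; and Mundhenk, M. 1998. The computational complexity of probabilistic planning. *J. Artif. Intell. Res.* 9.

Loxton, J. H. 1986. Some problems involving powers of integers. *Acta Arith.* 46.

Masser, D. W. 1981. On polynomials and exponential polynomials in several complex variables. *Invent. Math.* 63.

Meiburg, A. 2026. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514.

Odlyzko, A. M. 1988. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47.

Paris, J. B. 1994. *The Uncertain Reasoner's Companion.* Cambridge University Press.

Philippon, P. 1986. Lemmes de zéros dans les groupes algébriques commutatifs. *Bull. Soc. Math. France* 114.

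Singh, M., and Vishnoi, N. K. 2014. Entropy, optimization and counting. In *STOC*.

Straszak, D., and Vishnoi, N. K. 2019. Maximum entropy distributions: bit complexity and stability. In *COLT*.

Toda, S. 1991. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20.

Torán, J. 1991. Complexity classes defined by counting quantifiers. *J. ACM* 38.

Waldschmidt, M. 2000. *Diophantine Approximation on Linear Algebraic Groups.* Springer.

## A Proofs of Section 3

### A.1 Proofs of Section 3.2

We need a special case of the zero estimates of Masser (1981) and Philippon (1986); see also Waldschmidt (2000, Chapter 5). We recall the standard proof because the constant matters. It uses Bézout's inequality in this form: an affine algebraic set defined by polynomials of degree at most $K$ has at most $K^\kappa$ irreducible components of codimension $\kappa$.

**Lemma 1.** *Let $G=\mathbb C^r\times\mathbb C^*$, written multiplicatively, and let $\Sigma\subseteq G$ be finite and contain the identity. Suppose that a non-zero polynomial $F$ of total degree at most $K$ vanishes at all products of $r+1$ elements of $\Sigma$. Then $G$ has a connected algebraic subgroup $G'$ of some codimension $\kappa\ge1$ such that $\Sigma$ meets at most $K^\kappa$ cosets of $G'$.*

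*Proof.* Let $Z_i$ be the set of $x\in G$ such that $F(\sigma x)=0$ for all products $\sigma$ of $i$ elements of $\Sigma$. The sets $Z_0\supseteq\dots\supseteq Z_{r+1}$ are non-empty and have dimension at most $r$. So $\dim Z_i=\dim Z_{i+1}$ for some $i$. Let $Y$ be a component of $Z_{i+1}$ of this dimension, and let $A=\{x\in G\mid xY\subseteq Z_i\}$. Then $\Sigma\subseteq A$.

For $x\in A$, the set $xY$ is one of the finitely many components of $Z_i$. Hence $A$ is a finite union of cosets of the identity component $G'$ of the stabiliser of $Y$. We have $\dim G'\le\dim Y\le r$. Translations preserve degrees, so $A$ is defined in $G$ by polynomials of degree at most $K$. Bézout's inequality now bounds the number of cosets. ∎

*Proof of Theorem 3.* Put $g=2nh\ge4$ and
$$S=g^{\lceil12n/t\rceil},\quad H=g^5,\quad D=g^5S,\quad K=2D,\quad M=H(D+1).$$
Then $S\le g^{3g}\le2^{3g^2/2}$ and $M+3g^2\le g^{11}S\le g^{24n/t}$. It thus suffices to derive a contradiction from
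$$\max_j|\Lambda_j|\le2^{-M-3g^2}.\tag{1}$$

**Step 1: approximate coordinates.** Let $\lambda_i=\ln\alpha_i$. Renumber so that $\lambda_1,\ldots,\lambda_{n_0}$ is a basis of the $\mathbb Q$-span of all $\lambda_i$, and put $d=n_0-t$. The $\Lambda_j$ together with $d$ of the $\lambda_i$ form another basis.

Expand all these numbers in logarithms of primes. The coefficients are integers of absolute value at most $nh2^h$. By Cramer's rule, each $\lambda_i$ is a combination of the second basis with a common integer denominator and with integer numerators bounded by $(n^2h2^h)^n\le2^{g^2/2}$. Hence, there are $\omega\in\mathbb R^d$ and $b_i\in\mathbb Z^d$ such that
$$\|b_i\|_\infty\le2^{g^2/2},\qquad|\lambda_i-\omega\cdot b_i|\le n2^{g^2/2}\max_j|\Lambda_j|.$$

For $e\in\mathbb Z^{n_0}$, put $\alpha^e=\prod_i\alpha_i^{e_i}$ and $b(e)=\sum_ie_ib_i$. Define $\eta(e)$ by $\ln\alpha^e=\omega\cdot b(e)+\eta(e)$. The map $e\mapsto\alpha^e$ is injective. Since $n^3S2^{g^2/2}\le2^{3g^2}$, assumption (1) gives, for $\|e\|_\infty\le nS$,
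$$n\|b(e)\|_\infty\le2^{3g^2},\qquad|\eta(e)|\le2^{-M},\qquad|\omega\cdot b(e)|\le g^2S/4+1.\tag{2}$$

**Step 2: a minimal subspace.** Call a subspace $W\subseteq\mathbb Q^d$ *crowded* if some coset of $W$ contains $b(e)$ for more than $K^{\dim W+1}$ vectors $e\in\{0,\ldots,S-1\}^{n_0}$. The whole space is crowded, because $K\le g^6S$ and
$$S^{n_0-d-1}=S^{t-1}\ge g^{6n}>g^{6(d+1)}.$$
The zero space is not crowded. Otherwise $b(e)=0$ for some $e\ne0$ with $\|e\|_\infty<S$, whence $|\ln\alpha^e|\le2^{-M}$. But $\alpha^e$ is a ratio of distinct positive integers at most $2^{nhS}$, so $|\ln\alpha^e|\ge2^{-nhS}>2^{-M}$.

Take a crowded $W$ of least dimension $r$. Then $1\le r\le n-2$. Subtract one of the witnessing vectors from all of them. We obtain a set $E\subseteq(-S,S)^{n_0}$ of integer vectors with $0\in E$, $b(E)\subseteq W$, and $|E|>K^{r+1}$.

Choose $r$ coordinates that project $W$ bijectively onto $\mathbb Q^r$. For $b(e)\in W$, let $z(e)\in\mathbb Z^r$ be the projection of $b(e)$. Then $\omega\cdot b(e)=\vartheta\cdot z(e)$ for a fixed $\vartheta\in\mathbb R^r$.

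Let $V\subseteq\mathbb C^r$ be a subspace of dimension $r'<r$. Its rational points form a space of dimension at most $r'$. By the minimality of $r$, each coset of $V$ contains $z(e)$ for at most $K^{r'+1}$ vectors $e\in E$. Thus,
$$z(E)\text{ meets more than }K^{r-r'}\text{ cosets of }V.\tag{3}$$

**Step 3: a non-zero determinant.** Let $\Sigma=\{(z(e),\alpha^e)\mid e\in E\}$. A connected algebraic subgroup of $\mathbb C^r\times\mathbb C^*$ has the form $V\times\{1\}$ or $V\times\mathbb C^*$, where $V$ is a subspace. In the first case, $\Sigma$ meets $|E|>K^{r+1}$ cosets. For a proper subgroup of the second form, (3) applies. By Lemma 1, no non-zero polynomial of degree at most $K$ vanishes at all products of $r+1$ elements of $\Sigma$.

Consider the $L=\binom{D+r}{r}H$ monomials $z^\tau y^j$ with $|\tau|\le D$ and $0\le j<H$. They are linearly independent on these products. So there are $L$ vectors $e$, each a sum of $r+1$ members of $E$, such that
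$$\Delta=\det\big(z(e)^\tau\alpha^{je}\big)_{(\tau,j),\,e}\ne0.$$
These vectors satisfy (2). Multiplying column $e$ by $\prod_i\alpha_i^{H|e_i|}\le2^{g^2HS}$ makes it integral. Hence
$$|\Delta|\ge2^{-g^2HSL}=2^{-g^7SL}.\tag{4}$$

**Step 4: an upper bound.** Assume that $|\vartheta_r|$ is the largest of the $|\vartheta_i|$. Put $v=z_r+\sum_{i<r}(\vartheta_i/\vartheta_r)z_i$, or $v=z_r$ if $\vartheta=0$. Then $\vartheta\cdot z=\vartheta_rv$ and $|v(e)|\le2^{3g^2}$. Replacing $z_r$ by $v$ in the monomials is a unitriangular row operation. Thus $\Delta=\Psi(1)$, where
$$\Psi(\zeta)=\det\Big(z_1(e)^{\tau_1}\cdots z_{r-1}(e)^{\tau_{r-1}}\,(\zeta v(e))^{\tau_r}\exp\big(j\vartheta_r\zeta v(e)+j\zeta^M\eta(e)\big)\Big).$$

Group the rows by $(\tau_1,\ldots,\tau_{r-1})$, and consider a group of $m$ rows. Note that $m\le M$. Modulo $\zeta^M$, its entries are $z_1(e)^{\tau_1}\cdots z_{r-1}(e)^{\tau_{r-1}}F_i(\zeta v(e))$ for entire functions $F_1,\ldots,F_m$ of one variable. Gaussian elimination on Taylor coefficients makes $F_i$ vanish at $0$ to order at least $i-1$. After the same constant row operations, the $i$th row of the group is divisible by $\zeta^{i-1}$. So the group contributes at least $\binom m2$ to the order of $\Psi$ at $0$.

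There are $\binom{D+r-1}{r-1}$ groups, and their mean size is $H(D+r)/r\ge HD/r+1$. By convexity, the order of $\Psi$ at $0$ is at least $LHD/(2r)\ge g^9SL$.

On $|\zeta|=2$, the bounds (2) show that each entry has modulus at most $2^{(3g^2+1)D+g^2HS}$. Also $L\le2^{3D}$, so $L!\le2^{3DL}$. Hence $|\Psi|\le2^{5g^7SL}$ on this circle. Schwarz's lemma gives
$$|\Delta|\le2^{(5g^7-g^9)SL}.$$
As $g^2>6$, this contradicts (4). ∎

*Proof of Proposition 1.* Draw $x_1',x_1,\ldots,x_k',x_k$ independently from $P$, in this order. Then draw fair bits $\varepsilon_i$, and let $U_i$ be $x_i$ if $\varepsilon_i=1$ and $x_i'$ otherwise. The tuple $U$ has distribution $P^k$, and
$$c(U)=\sum_ic(x_i')+\sum_i\varepsilon_id_i,\qquad d_i=c(x_i)-c(x_i').$$

Call $i$ *fresh* if $\operatorname{supp}(x_i)$ contains a prime that is in the support of no earlier draw. Whatever the earlier draws are, $i$ is fresh with probability at least $\frac12$. By Hoeffding's inequality, the number $m$ of fresh indices is at least $k/4$, except with probability $\exp(-k/8)$. The $d_i$ with $i$ fresh are linearly independent over $\mathbb Q$, since each involves a prime absent from the previous ones.

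Fix draws with $m\ge k/4$, and fix the bits at non-fresh indices. Let $A\subseteq\{0,1\}^m$ consist of the choices of the other bits that put $c(U)$ in the given interval. Suppose that $A$ is non-empty, and let $t$ be its affine dimension.

Differences of members of $A$ give $t$ rationally independent numbers of absolute value at most $2^{-T}$. They are linear forms in $n=2\ell m$ logarithms with coefficients bounded by $2^s$. If $t\ge m/2$, then $t\ge2$ and $(2ns)^{24n/t}\le T$, contrary to Theorem 3. So $t<m/2$.

A point of an affine space of dimension $t$ is determined by $t$ suitable coordinates, so $|A|\le2^t$ (cf. Odlyzko 1988). The conditional probability of $A$ is therefore at most $2^{-m/2}\le2^{-k/8}$. Adding $\exp(-k/8)$ gives the claim. ∎

### A.2 Proofs of Section 3.3

*Proof of Proposition 2.* Let $\epsilon=1/(100k\nu)$. Let $B$ be the event $a(U)=a(V)$, let $p$ be its probability, and put $Z=z(U)-z(V)$. For $\gamma$ given by $(\chi,j)$, write $\hat P=\mathbb E_P\gamma$, $\hat Q=\mathbb E_Q\gamma$, and $F(\chi,j)=(\hat P\overline{\hat Q})^k$. By orthogonality of characters,
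$$\varphi(j):=\mathbb E[1_B\,\mathsf e(jZ/q)]=\mathbb E_\chi F(\chi,j),$$
where $\mathbb E_\chi$ is the average over characters. Clearly, $|\varphi(j)|\le\varphi(0)=p$.

Call $(\chi,j)$ *large* if $|\hat P|\ge\frac12$. If it is not large, then $|F|\le2^{-k}$. If it is large, then $|\hat Q/\hat P-1|\le2\epsilon$, so $|\arg F|\le4k\epsilon\le\frac1{50}$. Consequently, for large pairs,
$$\operatorname{Re}F\ge|F|/2,\qquad|\operatorname{Im}F|\le8k\epsilon\operatorname{Re}F.$$
At $j=0$, the trivial character has $F=1$. Hence $p\ge1/|G|-2^{-k}\ge1/(2|G|)$, and so $2^{-k}\le p/(50\nu)$. For every $j$, we get
$$\mathbb E_\chi[1_{\rm large}\operatorname{Re}F]\le p+2^{-k}\le2p.\tag{5}$$
It follows that $|\operatorname{Im}\varphi(j)|\le16k\epsilon p+2^{-k}\le p/(4\nu)$.

On the integers $y$ with $|y|<q/2$, the sign function has a Fourier expansion
$$\operatorname{sgn}(y)=\sum_{0<|j|<q/2}\sigma_j\sin(2\pi jy/q).$$
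Summing two geometric series gives $|\sigma_j|\le1/|j|$, so $\sum_j|\sigma_j|\le\nu$. Since $|Z|<q/2$, we obtain $|\mathbb E[1_B\operatorname{sgn}Z]|\le p/4$. Therefore, the probability of $B$ together with $Z\ge0$ is at least $3p/8$.

It remains to discard repetitions. Let $\rho=1/(320k^2)$. Orthogonality gives
$$\Pr[B,\ U_1=U_2]\le\rho\,\mathbb E_\chi\big[|\hat P|^{k-2}|\hat Q|^k\big],$$
with the transforms taken at $j=0$. The symmetric bound holds for $V_1=V_2$. For large pairs, $|\hat P|,|\hat Q|\ge\frac13$, so the averaged term is at most $9|F|\le18\operatorname{Re}F$. For other pairs, it is at most $4\cdot2^{-k}$. By (5), each such probability is at most $40\rho p$. There are at most $k^2$ pairs of positions, so repetitions account for at most $p/8$. This leaves at least $p/4\ge1/(8|G|)$. ∎

*Proof of Theorem 2.* By padding, we may assume that $s$ exceeds any given constant depending on $\ell$. Below, 'polynomial' means polynomial in $s$ for fixed $\ell$. Put $k=s^2$ and $k'=s^5$.

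Identify each item with an integer $\iota(x)\in[1,2^s]$, and let
$$z'(x)=\sum_{i=1}^{k'}\iota(x)^iB^{i-1},\qquad B=k'2^{sk'}+1.$$
For a set $U$ of $k'$ items, the base-$B$ digits of $z'(U)$ are its first $k'$ power sums. By Newton's identities, they determine $U$.

Among the sets $S$ of least cost with $a(S)=b$, fix one with least $z'(S)$. Let $U\subseteq S$ and $V\subseteq X\setminus S$ satisfy $a(U)=a(V)$. Exchanging $U$ for $V$ shows that:

- (i) $c(U)\le c(V)$;
- (ii) if $c(U)=c(V)$ and $|U|=|V|=k'$, then $z'(U)<z'(V)$.

**Claim.** *There is a polynomially bounded integer $R$ with the following property. Let $P$ be a distribution on $S$ and $Q$ a distribution on $X\setminus S$, both with point masses at most $1/R$. Then some $g:X\to[-1,1]$, computed with $s$ fractional bits by a circuit of size at most $R$, satisfies $\mathbb E_Pg-\mathbb E_Qg\ge1/R$.*

It suffices to find a complex-valued function of modulus at most $1$ whose means under $P$ and $Q$ differ by an inverse polynomial, and which a polynomial-size circuit approximates within $2^{-s}$. We can then take its rounded real or imaginary part with a suitable sign. We require $R\ge1280k'^2$ and distinguish two cases.

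*Case 1: $P$ satisfies the hypothesis of Proposition 1.* Take $T$ from that proposition; it is polynomial. Let $z(x)$ be an integer within $1$ of $2k2^Tc(x)$, computed by a polynomial-size circuit. View $a$ as a map into $G=\mathbb Z_{k+1}^s$. Sums of $k$ values of $a$ agree in $G$ only if they agree in $\mathbb Z^s$. For the least admissible $q$, the number $\nu$ is polynomial, so $2^k\ge100\nu|G|$.

Suppose that no $\gamma$ from Proposition 2 has means differing by more than $1/(100k\nu)$. Then, with probability at least $1/(8|G|)$, the tuples $U$ and $V$ are sets with $a(U)=a(V)$ and $z(U)\ge z(V)$. Together with (i), this gives
$$c(V)-2^{-T}\le c(U)\le c(V).$$
As $V$ is independent of $U$, Proposition 1 bounds the probability of this event by $2^{1-k/8}$. For large $s$, that is less than $1/(8(k+1)^s)$, a contradiction. So some $\gamma$ is the required function.

*Case 2: some set $\Pi$ of at most $2\ell s^3$ primes has $P(\operatorname{supp}(x)\subseteq\Pi)>\frac12$.* Let $\sigma(x)$ be the indicator of $\operatorname{supp}(x)\subseteq\Pi$, and put
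$$a'(x)=\big(a(x),(v_p(x))_{p\in\Pi}\big).$$
With $\Pi$ built in, a polynomial-size circuit computes $a'$. It also computes $\sigma$, because equality of products of powers is decidable in polynomial time (Etessami et al. 2014, Proposition 2.1).

Reduce $a'$ modulo $2k'\ell s2^s+1$. This preserves equality and inequality of sums of $k'$ values. The resulting group $G'$ has $\log_2|G'|=O(s^4)$. Let $\nu'$ correspond to $z'$ and $k'$ as in Proposition 2. Then $\nu'$ is polynomial and $2^{k'}\ge100\nu'|G'|$. Put $\epsilon'=1/(400k'\nu')$.

Suppose that $|\mathbb E_P\sigma\gamma-\mathbb E_Q\sigma\gamma|\le\epsilon'$ for every $\gamma$ formed from $a'$ and $z'$. Taking $\gamma=1$ shows that $\mathbb E_Q\sigma\ge\frac14$. Condition $P$ and $Q$ on $\sigma=1$. The new point masses are at most $4/R$, and the new means of each $\gamma$ differ by at most $2\epsilon'/\mathbb E_P\sigma\le4\epsilon'$.

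Proposition 2 now gives sets $U\subseteq S$ and $V\subseteq X\setminus S$ of $k'$ items each, with all supports in $\Pi$, such that $a'(U)=a'(V)$ and $z'(U)\ge z'(V)$. Then $a(U)=a(V)$ and $c(U)=c(V)$, contrary to (ii). So some $\sigma\gamma$ is the required function. This proves the claim.

We now build the circuit. If $S$ or $X\setminus S$ has fewer than $R$ items, we list them. Otherwise, the pairs $(P,Q)$ in the claim form a non-empty compact convex set, and there are finitely many functions $g$. By the minimax theorem, a single convex combination $\bar g$ of them satisfies $\mathbb E_P\bar g-\mathbb E_Q\bar g\ge1/R$ for all pairs. By Hoeffding's inequality and a union bound over $X$, some average $g^*$ of $O(R^2s)$ of these functions is everywhere within $1/(3R)$ of $\bar g$. Hence $\mathbb E_Pg^*>\mathbb E_Qg^*$ for all pairs.

Let $P$ be uniform on $R$ items of $S$ with the least values of $g^*$. Let $Q$ be uniform on $R$ items outside $S$ with the greatest values. Every other item of $S$ has $g^*\ge\mathbb E_Pg^*$, and every other item outside $S$ has $g^*\le\mathbb E_Qg^*$. So $S$ is defined by a threshold on $g^*$ and a list of $2R$ exceptions. This is a circuit of polynomial size. ∎

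## B Proofs of Section 4

### B.1 Proofs of Section 4.1

Call an integer-valued function $Y$ on strings *summable* if $|Y(u)|\le2^{2^{\mathrm{poly}(|u|)}}$ and
$$Y(u)\equiv\sum_yg(u,q,y)\pmod q\quad\text{for all }q\ge1.$$
Here $g$ is integer-valued and computable in polynomial time with an $\mathsf{NP}$ oracle, and $y$ ranges over strings of length $\mathrm{poly}(|u|+\log q)$. All numerical arguments are in binary. Summable functions are closed under products of two functions and under exponentially long sums. Powers $a^b$ are summable by modular exponentiation.

**Lemma 2.** *The functions $\binom Kj$, for $0\le j\le K$, and $K!$ are summable.*

*Proof.* The oracle lets us factor $q$. Chinese remaindering is linear in the residues, so we may assume $q=p^e$ with $p$ prime. Take the least $d$ with $m=p^d-1>K$.

Using the oracle, find a monic polynomial $F$ of degree $d$ that is irreducible modulo $p$. Also find $\gamma\in\mathcal R=\mathbb Z_q[x]/(F)$ whose reduction generates $\mathbb F_{p^d}^*$. The ring $\mathcal R$ has $mp^{d(e-1)}$ units. So $\omega=\gamma^{p^{d(e-1)}}$ satisfies $\omega^m=1$ and $\omega\equiv\gamma\pmod p$. For $0<|l|<m$, the element $\omega^l-1$ is thus a unit, and $\sum_{i<m}\omega^{il}=0$. Therefore, in $\mathcal R$,
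$$\binom Kj=\sum_{i<m}m^{-1}(1+\omega^i)^K\omega^{-ij}.$$
Taking constant coefficients gives the required sum. Finally, $K!=\sum_j(-1)^{K-j}\binom Kjj^K$. ∎

*Proof of Proposition 3.* Let $C$ have length $s$, so that there are at most $2^s$ terms and $\alpha(u),|\beta(u)|\le2^s$. Put $E=8^s$. Then $\Lambda_C$ is the logarithm of a ratio of positive integers at most $2^E$. So either $\Lambda_C=0$ or $|\Lambda_C|\ge2^{-E}$.

Truncate each series
$$\ln\alpha=\sum_{j\ge1}\frac{(2^s-1)^j-(2^s-\alpha)^j}{j\,2^{sj}}$$
after $J=64^s$ terms. This changes $\Lambda_C$ into a number $\Lambda'$, with error at most $8^s\exp(-32^s)\le2^{-E-2}$. Hence
$$Y=J!\,2^{sJ}\,(2^{E+1}\Lambda'-1)$$
is a non-zero integer, and $Y>0$ iff $\Lambda_C>0$. It is a summable function of $C$, by Lemma 2 and the identity $J!/j=\binom Jj(j-1)!(J-j)!$. Fix $K=2^{\mathrm{poly}(s)}$ with $|Y|\le2^K$.

For $0\le i\le K+2$, let
$$\xi_i=\int_0^1x^i(1-x)^i\,dx=\sum_{j=0}^i\frac{(-1)^j\binom ij}{i+j+1}.$$
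We have $\xi_0=1$ and $\xi_{i+1}/\xi_i=\frac{i+1}{4i+6}\in[\frac16,\frac14]$.

In the expansion of $Y\xi_i$, replace each numerator $(-1)^j\binom ijY$ by its summable representation modulo $m(i+j+1)$. This changes $Y\xi_i$ by an integer multiple of $m$. The result is an exponentially long sum of rationals, each computable with an $\mathsf{NP}$ oracle. Round the summands to polynomially many bits and add them. By the inclusion $\mathsf{PP}^{\mathsf{PH}}\subseteq\mathsf P^{\mathsf{PP}}$ (Toda 1991), this takes polynomial time with a $\mathsf{PP}$ oracle. We obtain $y_i\in[-m/2,m/2)$ that is within $0.01$ of $Y\xi_i$ modulo $m$.

Assume that, for each $i$, the integer nearest to $Y\xi_i$ is either zero or not divisible by $m$. Call $i$ *small* if $|y_i|\le\frac14$. If $i$ is small, the assumption gives $|y_i-Y\xi_i|\le0.01$. If $i$ is not small, then $|Y\xi_i|>0.24$.

The index $0$ is not small, and $K+2$ is small. Binary search finds an index $i$ that is not small such that $i+1$ is small. Then $|Y\xi_{i+1}|>0.04$, so $y_{i+1}$ has the sign of $Y$.

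Over all circuits of length at most $s$ and all $i$, the assumption excludes only $2^{\mathrm{poly}(s)}$ primes. There are $\Omega(2^t/t)$ primes with $t$ bits, so a large enough polynomial $t$ suffices. ∎

### B.2 Proofs of Sections 4.2 and 4.3

For a variable $p$, let $\mathsf{det}(p)=(\mathsf{Pr}(p){\le}0)\oplus(\mathsf{Pr}(p){\ge}1)$. This formula forces all worlds in the support to agree on $p$.

*Proof of Theorem 4.* We begin with the upper bound. Consider the triples $(\mathbb P,f,m)$ that meet two conditions:

- $f$ is a full solution;
- for no circuit of size at most $p(|\mathbb P|)$ computing a full solution $g$ does the algorithm of Proposition 3, run with $m$, report $\mathbb H(g)>\mathbb H(f)$.

This set is in $\mathsf{coNP}^{\mathsf{PP}}$. The reduction appends to $(\mathbb P,f)$ a random prime $m$ of suitable polynomial length. With probability at least $2/3$, we find a prime for which all these comparisons are correct. By Theorem 1, the triple is then in the set iff $f$ is entropy-maximal.

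For hardness, take a formula $\phi(\bar p,\bar q)$ with $|\bar q|=n\ge2$. Call an assignment $\bar a$ to $\bar p$ *winning* if $\phi(\bar a,\bar q)$ has more than $2^{n-1}$ models. The existence of a winning assignment is $\mathsf{NP}^{\mathsf{PP}}$-complete (Littman, Goldsmith, and Mundhenk 1998).

Let $r,u,v$ be new variables, let $o=\bigwedge_i\neg q_i$, and put
$$\psi=\big(\neg r\wedge o\wedge\neg(u\wedge v)\big)\vee\big(r\wedge\neg v\wedge((u\wedge\phi)\vee(\neg u\wedge o))\big).$$
The theory consists of $\mathsf{Pr}(\psi){\ge}1$, $\mathsf{det}(r)$, and all $\mathsf{det}(p_i)$. The observation is $\mathsf{Pr}(u){\approx}\frac1n$, and $N=n2^n$. Define a full solution $f$ by
$$f(\{u\})=2^n,\qquad f(\varnothing)=f(\{v\})=(n-1)2^{n-1}.$$
Its entropy is $h_0+\frac{n-1}n$, where $h_0$ is the entropy of $(\frac1n,\frac{n-1}n)$.

A solution in which $r$ is false has one world with $u$ and at most two without it. So its entropy is at most $\mathbb H(f)$.

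A solution in which $r$ is true fixes some $\bar a$ and has one world without $u$. Its entropy is $h_0+h_1/n$, where $h_1$ is the entropy of its conditional distribution given $u$. This can be any distribution on the models of $\phi(\bar a,\bar q)$ whose values are multiples of $2^{-n}$. If $\bar a$ is not winning, then $h_1\le n-1$. If it is winning, give $2^{n-1}-1$ models probability $2^{1-n}$ each, and two more models probability $2^{-n}$ each. Then $h_1>n-1$.

Thus, $f$ is entropy-maximal iff there is no winning assignment. ∎

*Proof of Theorem 5.* For Item 1, choose a random prime as above, and assume that all comparisons are correct. Consider the descriptions of circuits of size at most $p(|\mathbb P|)$ that compute full solutions. There are at most $2^{\mathrm{poly}(|\mathbb P|)}$ of them, and the oracle finds one if any exists.

The descriptions with greater entropy than the current one form a set in $\mathsf P^{\mathsf{PP}}$. If this set is empty, we stop; the current solution is entropy-maximal by Theorem 1. Otherwise, we move to a uniformly random member. Witnesses of a polynomial-time predicate can be sampled uniformly with an $\mathsf{NP}$ oracle (Bellare, Goldreich, and Petrank 2000), and this procedure relativises. Each move at least halves the set with probability at least $\frac12$. So polynomially many moves suffice with high probability.

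We turn to Item 2. A formula $\lambda$ is relevant iff the problem with theory $\Gamma\cup\{\lambda\}$ has a full solution and the same maximal entropy as $\mathbb P$. It is necessary iff $\neg\triangle\lambda$ is not relevant. Membership follows from Item 1 and Proposition 3.

For hardness, take $\phi(\bar p,\bar q)$ with $\bar p=p_1,\ldots,p_k$, and take $M\ge1$ in binary. Call $\bar a$ *good* if $\phi(\bar a,\bar q)$ has at least $M$ models. Given that a good assignment exists, finding a designated bit of the lexicographically greatest one is $\mathsf P^{\mathsf{NP}^{\mathsf{PP}}}$-hard.

This follows by the argument of Krentel (1988). For an oracle machine and its input, consider the strings that list oracle answers followed by the resulting output, and in which every positive answer is correct. The greatest such string describes the true run. These strings form a set in $\mathsf{NP}^{\mathsf{PP}}=\exists\cdot\mathsf{PP}$ (Torán 1991). By the parsimonious Cook–Levin reduction, they are the prefixes of the good assignments for suitable $\phi$ and $M$.

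Now introduce variables $r_0,\ldots,r_k,v$. Let $\psi$ say that exactly one $r_i$ holds, that $r_0$ implies $\phi\wedge\neg v$, and that $\neg r_0$ implies $\bigwedge_j\neg q_j$. Put $M_i=4^{i+1}$ and $N=M+2\sum_{i=1}^kM_i$. The theory contains $\mathsf{Pr}(\psi){\ge}1$ and, for $1\le i\le k$,
$$\mathsf{det}(p_i),\qquad\mathsf{Pr}(r_i){\approx}\tfrac{2M_i}N,\qquad(\mathsf{Pr}(p_i){\ge}1)\oplus\big(\mathsf{Pr}(r_i\wedge v){\approx}\tfrac{M_i-1}N\big).$$
The observation is $\mathsf{Pr}(r_0){\approx}\frac MN$.

Every full solution fixes some $\bar a$. For fixed $\bar a$, we minimise $\sum_wf(w)\ln f(w)$ separately on the worlds with each $r_i$.

The worlds with $r_0$ can contribute $0$ if $\bar a$ is good. Otherwise, some such world has $f(w)\ge2$, and they contribute at least $2\ln2$.

For $i\ge1$, the two worlds with $r_i$ contribute $2M_i\ln M_i$ at best if $a_i=1$. If $a_i=0$, their contribution is larger by
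$$d_i=(M_i+1)\ln(M_i+1)+(M_i-1)\ln(M_i-1)-2M_i\ln M_i\in\big[\tfrac1{M_i},\tfrac2{M_i}\big].$$
We have $d_i>\sum_{j>i}d_j$ and $\sum_id_i<2\ln2$. Hence every entropy-maximal solution fixes the lexicographically greatest good assignment. So $\mathsf{Pr}(p_i){\ge}1$ is relevant iff it is necessary iff the $i$th bit of that assignment is $1$. ∎
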